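# Ratio tests for change point detection when the limit process is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract:** The ratio tests of Horváth, Horváth and Hušková need no scale estimator, but their critical values presuppose a Wiener limit. We determine the cost of leaving the limit unspecified. Consider strictly stationary errors whose partial sums, under a regularly varying normalization of index $H\in(0,1)$, converge to an almost surely nonlinear process. For the maximum and range type ratios with trimming $\delta$, the smallest critical value giving asymptotic level $\alpha\le0.1$ for all such errors lies between $\delta^{-H/\alpha}/6-2$ and $2\delta^{-H/\alpha}$. We also prove a lower bound for arbitrary tests. Suppose that a test is uniformly consistent against changes of at least $d_n$ standard deviations in Gaussian white noise, located in the trimmed range, where $d_n\to0$ and $nd_n^2/\log\log n\to\infty$. Then its size over the self-similar noises of unknown index is at least $(2\log(2-2\delta)+o(1))/\log n$, and this bound is attained. The examples behind both lower bounds are ergodic and have moments of all orders.

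## 1. Introduction

A test for a change in the mean must separate a real shift from the wandering of the errors. The usual way to do this is to specify the weak limit of their partial sums (cf. Csörgő and Horváth [4]). We ask what can be achieved if the limit is only known to exist.

The observations follow the location model
$$X_k=\mu_k+\epsilon_k,\qquad 1\le k\le n,$$
and we test
$$H_0:\ \mu_k=\mu,\quad 1\le k\le n,$$
against
$$H_A:\ \mu_k=\mu+\Delta I\{k>k^*\}\ \text{ with some } 1\le k^*<n \text{ and } \Delta\ne0.$$

Let $S(k)=X_1+\dots+X_k$. The CUSUM process of the segment $[a,b]$ is the bridge
$$S_{a,b}(k)=S(k)-S(a)-\frac{k-a}{b-a}(S(b)-S(a)),\qquad a\le k\le b.$$
Put $C_1(a,b)=\max|S_{a,b}|$ and $C_2(a,b)=\max S_{a,b}-\min S_{a,b}$. For a fixed $0<\delta<1/2$, Horváth, Horváth and Hušková [6] introduced
$$V_{n,i}=\max_{n\delta\le k\le n-n\delta}\frac{C_i(0,k)}{C_i(k,n)},\qquad Z_{n,i}=\max_{n\delta\le k\le n-n\delta}\frac{C_i(k,n)}{C_i(0,k)},\qquad i=1,2.$$
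(For $i=1$ their maximum over the second segment has one more term. We use the same range for both values of $i$, and read a ratio with denominator zero as $\infty$.) Throughout, $T_n$ denotes any of these four statistics.

The null limits in [6] are derived from the functional central limit theorem with a Wiener limit. Remark 1.2 of [6] observes that the method extends to other limit processes. However, taking a ratio removes only the scale, so the critical value still depends on the process.

Later work has dealt with particular families of limits. Shao and Zhang [13] proposed a related self-normalized test, and Shao [12] treated long memory, which is easily confused with a change in the mean (cf. Berkes et al. [2]). Pešta and Wendler [9] and Heinrichs and Mies [5] allow time changed Wiener limits. Subsampling handles unknown limits under additional conditions on the dependence, such as Gaussian subordination or strong mixing; see Bai et al. [1] and Betken and Wendler [3]. Pötscher and Preinerstorfer [10] studied worst case critical values over classes of covariance structures. The closest probabilistic work is that of Shen [14], who bounded the density of the location of the supremum uniformly over self-similar processes with stationary increments. We know of no earlier bound on the critical values or the size of change point tests over this entire class.

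Let $\mathcal L_H$ be the class of strictly stationary sequences satisfying
$$a_n^{-1}\sum_{1\le i\le nt}\epsilon_i\xrightarrow{\mathcal D[0,1]}Y(t),\quad\text{where } a_n \text{ is regularly varying with index } H, \tag{1.1}$$
and
$$P\{Y\text{ is linear on }[0,1]\}=0. \tag{1.2}$$
No moment or mixing condition is imposed. Our first result shows that one critical value works for the whole class.

**Theorem 1.1.** *If $H_0$ holds and $\{\epsilon_i\}\in\mathcal L_H$ with some $H>0$, then for all $x>2$*
$$\limsup_{n\to\infty}P\{T_n>x\}\le\frac{H\log(1/\delta)}{\log(x/2)}. \tag{1.3}$$
*In particular, the critical value $2\delta^{-H/\alpha}$ gives asymptotic level at most $\alpha$.*

The bound decays very slowly, but it cannot be improved. By Lamperti [7], the limits in (1.1) have stationary increments and are $H$-self-similar, that is, $Y(c\,\cdot)$ and $c^HY(\cdot)$ have the same law for all $c>0$. Let $\mathcal S_H$ be the class of *self-similar noises*
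$$\epsilon_k=Y(k)-Y(k-1),$$
where $Y(t)$, $-\infty<t<\infty$, is any process with these two properties. For $0<H<1$, let $\mathcal S_H^*$ consist of those members of $\mathcal S_H$ which are ergodic, are not identically zero and have finite moments of all orders. Such errors have mean zero and the correlations of fractional Gaussian noise. In particular, they are uncorrelated if $H=1/2$.

We note that $\mathcal S_H^*\subset\mathcal L_H$. Indeed, $Y$ has a continuous version by Kolmogorov's criterion, which gives (1.1) with $a_n=n^H$. By self-similarity the probability in (1.2) is at most $P\{\epsilon_1=\epsilon_2=\cdots\}$, and this is zero for an ergodic, centered sequence that is not identically zero.

**Theorem 1.2.** *Let $0<H<1$ and assume that $H_0$ holds. For every $0<\alpha\le1/10$ there is a bounded sequence in $\mathcal S_H^*$ such that*
$$\liminf_{n\to\infty}P\Big\{T_n>\tfrac16\delta^{-H/\alpha}-2\Big\}>\alpha. \tag{1.4}$$
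*Moreover,*
$$\lim_{x\to\infty}\ (\log x)\sup_{\mathcal L_H}\ \limsup_{n\to\infty}P\{T_n>x\}=H\log(1/\delta), \tag{1.5}$$
*and (1.5) remains true if the supremum is taken over the bounded members of $\mathcal S_H^*$.*

One might hope to avoid the logarithm by using a different statistic or by estimating the critical value from the data. We therefore turn to arbitrary tests $\phi_n:\mathbb R^n\to[0,1]$. The size $\alpha(\phi_n,\mathcal C)$ is the supremum of $E\phi_n$ under $H_0$ over all $\mu$ and all errors in the class $\mathcal C$.

We ask for power only in the simplest situation. Let $\mathcal A_n$ be the set of distributions under $H_A$ in which the errors are independent $N(0,\sigma^2)$ variables, $\mu$ and $\sigma>0$ are arbitrary, $n\delta\le k^*\le n-n\delta$ and $|\Delta|\ge d_n\sigma$. We assume that
$$d_n\to0\quad\text{and}\quad nd_n^2/\log\log n\to\infty. \tag{1.6}$$
Let
$$\beta(\phi_n)=\inf_{\mathcal A_n}E\phi_n\qquad\text{and}\qquad c_\delta=2\log(2-2\delta).$$

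**Theorem 1.3.** *If $0<H<1$ and (1.6) holds, then every sequence of tests satisfies*
$$c_\delta\,\beta(\phi_n)\le L_n\,\alpha(\phi_n,\mathcal S_H^*)+o(1),$$
*where $L_n=\max\{\log n,\ H^{-1}\log(nd_n)\}$.*

The proof constructs a self-similar noise which, with probability about $c_\delta/L_n$, imitates in total variation independent normal observations with a change. The next result shows that the constant is exact.

**Theorem 1.4.** *If (1.6) holds, then there are location and scale invariant tests $\phi_n$ such that*
$$\beta(\phi_n)\to1\qquad\text{and}\qquad\alpha\Big(\phi_n,\bigcup_{H>0}\mathcal S_H\Big)\le\frac{c_\delta+o(1)}{\log n}.$$

The two theorems determine the best possible power at every level.

**Theorem 1.5.** *Assume that (1.6) holds, and let $\mathcal C$ be $\bigcup_{H>0}\mathcal S_H$ or $\bigcup_{0<H<1}\mathcal S_H^*$. For any levels $\alpha_n\in(0,1)$,*
$$\sup\{\beta(\phi_n):\alpha(\phi_n,\mathcal C)\le\alpha_n\}=\min\Big\{1,\frac{\alpha_n\log n}{c_\delta}\Big\}+o(1). \tag{1.7}$$
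*The same is true for $\mathcal C=\mathcal S_H^*$ with a known $H\in(0,1)$, provided that $nd_n\le n^{H+o(1)}$.*

**Remark 1.1.** The example in Theorem 1.2 is a single sequence that does not depend on $n$. The example in Theorem 1.3 depends on $n$, so that theorem concerns uniform control of the size. It does not contradict the pointwise validity of subsampling in [1] and [3]. The size bound in Theorem 1.4 is for exactly self-similar noise.

**Remark 1.2.** If $H$ is known and $nd_n$ exceeds $n^H$ by a power of $n$, then Theorems 1.3 and 1.4 determine the smallest size of a consistent test only up to a factor of at most $1/H$. We do not treat the quadratic statistics $V_{n,3}$ and $Z_{n,3}$ of [6].

## 2. Applications

We first take errors about which nothing is known except strict stationarity, (1.1), (1.2) and $E|\epsilon_1|<\infty$. Since $\sum_{i\le n}|\epsilon_i|=O_P(n)$, we must have $H\le1$. Hence $2\delta^{-1/\alpha}$ is a valid critical value, whether the limit is a Wiener, fractional Brownian, Hermite or stable process or anything else. Letting $H\uparrow1$ in Theorem 1.2, we see that for $\alpha\le0.1$ no value below $\delta^{-1/\alpha}/6-2$ has this property.

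The resulting test is still consistent. Let $k^*=[n\theta]$ with $\delta<\theta<1-\delta$, and let $k=[n-n\delta]$. Then
$$C_i(0,k)\ge|\Delta|k^*(k-k^*)/k-O_P(a_n)\qquad\text{and}\qquad C_i(k,n)=O_P(a_n).$$
So $V_{n,i}\to\infty$ in probability if $n|\Delta|/a_n\to\infty$.

Next we consider errors which share the second order behaviour of the GARCH(1,1) example in [6]. The sequences in Theorem 1.2 with $H=1/2$ are bounded, ergodic and uncorrelated. Their partial sums, divided by $n^{1/2}$, converge to a continuous process with the covariance of a Wiener process, up to scale. Table 1 gives the critical values needed to cover such errors when $\delta=0.2$, the trimming used in the simulations of [6].

TABLE 1
*Bounds for the smallest critical value of $T_n$ that is valid on $\mathcal L_{1/2}$, when $\delta=0.2$*

| Level | Lower bound | Upper bound |
|---|---|---|
| 0.10 | $518$ | $6250$ |
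| 0.05 | $1.6\times10^{6}$ | $2.0\times10^{7}$ |
| 0.01 | $1.4\times10^{34}$ | $1.8\times10^{35}$ |

Finally, Theorem 1.3 applies to tests calibrated by the bootstrap, by subsampling or with an estimated $H$. Under (1.6), any such test with $\beta(\phi_n)\to1$ has size at least $(\log(2-2\delta)+o(1))/\log n$ over $\mathcal S_{1/2}^*$. For comparison, if the null errors are also independent and normal, a threshold of order $n^{1/2}d_n$ can be used for the standardized CUSUM statistic, and the size is then exponentially small in $nd_n^2$.

## 3. Proofs

*Proof of Theorem 1.1.* The statistics do not depend on $\mu$, so we take $\mu=0$. Let
$$R(a,b)=\min_{u,v}\max_{a\le k\le b}|S(k)-u-vk|.$$
This quantity increases with the interval, and
$$R\le C_1\le2R,\qquad 2R\le C_2\le4R.$$
Put $m=\lceil n\delta\rceil$. Let $R_n'=R(n-m,n)$ for $V_{n,i}$ and $R_n'=R(0,m)$ for $Z_{n,i}$. Then
$$T_n\le2R(0,n)/R_n'\qquad\text{and}\qquad R_n'\le R(0,n). \tag{3.1}$$

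Let $\rho(f)$ be the uniform distance of $f\in\mathcal D[0,1]$ from the affine functions. A best approximation has slope at most $4\|f\|_\infty$ in absolute value. Hence $\rho$ is continuous in the Skorokhod topology, and $R(0,n)/a_n$ converges in distribution to $\rho(Y)$. This limit is positive by (1.2). By stationarity $R_n'/a_m$ has the same limit.

Choose a subsequence along which the upper limit in (1.3) is attained and
$$\big(\log(R(0,n)/a_n),\ \log(R_n'/a_m)\big)\xrightarrow{\mathcal D}(\xi,\xi').$$
The variables $\xi$ and $\xi'$ are finite and identically distributed. We have $\log(a_n/a_m)\to h=H\log(1/\delta)$, so (3.1) gives $\xi-\xi'+h\ge0$.

Let $\xi_M,\xi_M'$ be $\xi,\xi'$ clipped to $[-M,M]$. Then $\xi_M-\xi_M'+h$ is nonnegative and has mean $h$. By Fatou's lemma, $E(\xi-\xi'+h)\le h$. The portmanteau theorem and Markov's inequality now yield
$$\limsup_{n\to\infty}P\{T_n>x\}\le P\{\xi-\xi'+h\ge\log(x/2)\}\le h/\log(x/2).\qquad\square$$

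Both lower bounds use the following construction. Building self-similar processes on random configurations that are invariant under shifts and dilations goes back to O'Brien and Vervaat [8]. We use widely separated scales, with random ratios to obtain ergodicity.

Fix an integer $\Lambda\ge2$. Let $\nu$ be uniform on $\{\Lambda,\Lambda+1\}$ and put $\lambda=E\log\nu$. A *cascade* on a half-open interval is obtained by cutting it into $\nu$ equal parts and repeating this independently in each part. All intervals that appear are called *cells*.

To define the cells on the whole line, let $\log s_j$, $-\infty<j<\infty$, be the increasing points of a stationary renewal process whose gaps are distributed as $\log\nu$. Given these, choose independently for each $j$, with equal probabilities, which of the $s_{j+1}/s_j$ equal parts of $I_{j+1}$ is $I_j$. These choices determine nested intervals $I_j\ni0$ of lengths $s_j$, and the origin is uniformly placed in each of them. Run independent cascades on all the other parts. We need two consequences of the renewal property.

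(P1) Let $I(r)$ be the longest $I_j$ of length at most $r$. Condition on its length and on the cells outside it, positioned relative to it. Then the cells in $I(r)$ form a cascade, and the origin is an independent uniform point of $I(r)$.

(P2) For a nonnegative function $\Psi$ of the configuration and of one distinguished cell, the Palm formula gives
$$E\sum_j\Psi(I_j)=\frac1\lambda\int_0^\infty E_s\Psi(I)\,\frac{ds}{s}. \tag{3.2}$$
Under $P_s$ the distinguished cell $I\ni0$ has length $s$, the ratios above and below it are independent copies of $\nu$, and the rest of the construction is unchanged.

The law of the system of cells is invariant under dilations, since the renewal process is stationary. It is also invariant under reflection, apart from the endpoints of the cells. Moving a uniform point of $I(r)$ by $t$ changes its law by at most $|t|(\Lambda+1)/r$ in total variation. So (P1), with $r\to\infty$, gives invariance under shifts.

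Let $F$ be a continuous process which vanishes outside $(0,1)$ and satisfies
$$\|F(u)-F(u')\|_p\le b_p|u-u'|\quad\text{for all }u,u'\text{ and }1\le p<\infty. \tag{3.3}$$
Attach an independent copy $F^{(J)}$ to each cell $J=[a,a+s)$. Define $F_J(t)=s^HF^{(J)}((t-a)/s)$ and
$$Y(t)=\sum_J\{F_J(t)-F_J(0)\}. \tag{3.4}$$

**Lemma 3.1.** *If $0<H<1$, then $Y$ is $H$-self-similar with stationary increments, and $\epsilon_k=Y(k)-Y(k-1)$ is ergodic with finite moments of all orders. If (3.3) also holds for $p=\infty$, then $\epsilon_k$ is bounded.*

*Proof.* Only cells containing $0$ or $t$ contribute to (3.4). They form two chains in which consecutive lengths differ by a factor of at least 2. Given the cells, the $L^p$ norm of a term is at most
$$b_p\min(s^H,|t|s^{H-1}). \tag{3.5}$$
Thus the series converges and has the stated integrability. Self-similarity and stationarity of the increments follow from the invariance of the cells.

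To prove ergodicity, let $\Phi_t(Y)$ be a bounded Lipschitz function of $Y(t+t_i)-Y(t)$, $1\le i\le d$, where $t_i\ge0$ are fixed. For a cascade on an interval $J$ of length $s$, put
$$Y^J=\sum_{J'\subset J}F_{J'},\qquad h(s)=\frac1sE\int_J\Phi_t(Y^J)\,dt.$$
By scaling and the $L^1$ continuity of $Y^J$, the function $h$ is continuous.

Take a uniform point of $J$, and let $\ell_{s,r}$ be the length of the longest cell of length at most $r$ that contains it. By (3.5), discarding the cells longer than $r$ causes an $L^1$ error $O(r^{H-1})$. The point is within $\max t_i$ of the end of its cell with probability $O(1/r)$. Hence, uniformly in $s>r\ge1$,
$$h(s)=Eh(\ell_{s,r})+O(r^{H-1}).$$
In the same way (P1) gives
$$E\Phi_0(Y)=Eh(|I(r)|)+O(r^{H-1}).$$
Since $\log\Lambda/\log(\Lambda+1)$ is irrational, the renewal theorem shows that $\ell_{s,r}$ converges in distribution to $|I(r)|$ as $s\to\infty$. It follows that $h(s)\to E\Phi_0(Y)$.

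The maximal cells of length at most $r$ partition the line, and their lengths exceed $r/(\Lambda+1)$. Given the partition, they carry independent cascades. So the variables $\int_J\Phi_t(Y^J)dt$ are conditionally independent, are $O(r)$, and have means $|J|h(|J|)$. Chebyshev's inequality and the two error bounds above yield
$$\limsup_{u\to\infty}E\Big|\frac1u\int_0^u\Phi_t(Y)dt-E\Phi_0(Y)\Big|\le O(r^{H-1})+\sup_{s>r/(\Lambda+1)}|h(s)-E\Phi_0(Y)|.$$
Letting $r\to\infty$, we conclude that the flow $Y\mapsto Y(t+\cdot)-Y(t)$ is ergodic.

For an ergodic flow on a standard probability space, the time $t$ map is ergodic for all but countably many $t$ (Pugh and Shub [11]). Thus $Y(kt)-Y((k-1)t)$ is an ergodic sequence for some $t>0$. It has the law of $\{t^H\epsilon_k\}$. $\square$

For $0<\kappa<1/2$ we write
$$\psi_\kappa(u)=\max\{0,\min(1,u/\kappa,(1-u)/\kappa)\}.$$

*Proof of Theorem 1.2.* Let $\Lambda^H\ge4$ and take $F=\psi_\kappa$ in (3.4). Then $Y$ is continuous and the errors are bounded. By reflection invariance the reversed sample has the law of $(-\epsilon_1,\dots,-\epsilon_n)$. Reversal interchanges $V_{n,i}$ and $Z_{n,i}$, so it is enough to consider $Z_{n,i}$.

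Let $E_j$ be the event that $\delta\le s_j\le\kappa^{-1/2}$ and

(i) $F_{I_j}=s_j^H$ on $[0,\delta]$, and the right endpoint of $I_j$ is at most 1;

(ii) for all $l>j$ we have $[0,1]\subset I_l$, and $F_{I_l}$ is affine on $[0,1]$.

These events are disjoint, since on $E_j$ the index $j$ is the largest one with $1\notin I_j$.

Suppose that $E_j$ occurs, and write $s=s_j$ and $b=1/(\Lambda^H-1)$. On $[0,1]$ the process $Y$ is the sum of three functions. The first is affine and does not affect any bridge. The second comes from the cells of length $s$ in $I_{j+1}$. It takes values in $[0,s^H]$, is constant on $[0,\delta]$, and falls by $s^H$ over a subinterval of $[\delta,1]$ of length $\kappa s$. Its chord over $[\delta,1]$ has slope at most $2s^H$ in absolute value. The third function comes from the shorter cells and takes values in $[0,bs^H]$.

The continuous time versions of $C_1$ and $C_2$ therefore satisfy
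$$C_2(0,\delta)\le2C_1(0,\delta)\le2bs^H,\qquad 2C_1(\delta,1)\ge C_2(\delta,1)\ge s^H(1-2\kappa s-2b).$$
For small $\kappa$ both ratios $C_i(\delta,1)/C_i(0,\delta)$ exceed $\Lambda^H/2-2$, and $Y$ is not identically zero on $E_j$.

Under $P_s$ the right endpoint of $I$ is uniform on $(0,s)$. So (i) has probability at least $p(s)-2\kappa$, where
$$p(s)=\min(1,1/s)-\min(1,\delta/s),\qquad \int_\delta^\infty p(s)\frac{ds}{s}=\log(1/\delta).$$
Condition (ii) can fail only if, for some ancestor of $I$, one of the points at relative positions $\kappa$, $1-\kappa$, $1$ lies in $(0,1]$. This has probability at most $3/(s(\Lambda-1))$. We apply (3.2), choose $\kappa$ small, and use the self-similarity and continuity of $Y$ to obtain
$$\liminf_{n\to\infty}P\{T_n>\Lambda^H/2-2\}\ge\sum_jP(E_j)\ge\frac{\log(1/\delta)-4/(\delta(\Lambda-1))}{\log(\Lambda+1)}. \tag{3.6}$$
Taking the smallest $\Lambda$ with $\Lambda^H\ge2x+4$ and using Theorem 1.1, we get (1.5).

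For (1.4) we may assume that the threshold is nonnegative. Put $y=\alpha^{-1}\log(1/\delta)\ge10\log2$ and $\Lambda=\lceil e^y/3\rceil+1$. Then $\Lambda^H\ge\delta^{-H/\alpha}/3\ge4$, $\log(\Lambda+1)\le y-1$ and
$$\frac4{\delta(\Lambda-1)}\le12e^{-0.9y}<\frac{\log2}{y}<\alpha.$$
Hence the right side of (3.6) exceeds $(\alpha y-\alpha)/(y-1)=\alpha$. $\square$

*Proof of Theorem 1.3.* Fix an integer $M>\max(4,1/c_\delta)$. Below $n$ is large, and $c$ denotes constants depending only on $M$ and $H$. Let
$$g=\frac1{nM^2},\qquad a=Mn^{1/2}d_n,\qquad \Lambda=\lceil e^{L_n}\log n\rceil,\qquad \kappa=e^{-n}.$$
Then
$$\lambda/L_n\to1,\qquad n/\Lambda\to0,\qquad (a^2+1)\Lambda^{-2H}=o(g). \tag{3.7}$$
We use repeatedly the following fact. If $A$ has the chi distribution with three degrees of freedom and $U$ is independent and uniform on $[-1,1]$, then $AU$ is standard normal. Also, $EA^{-1}<\infty$.

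*Step 1. The process attached to a cell.* It will have Gaussian marginals, so that shorter cells contribute Gaussian white noise. It will also be locally constant, so that longer cells contribute almost nothing.

Let $W$ be a Wiener process and
$$G(u)=\frac1{g\sqrt2}\int_u^{u+g}(W(x+2)-W(x))\,dx.$$
Direct calculation gives $EG'(u)^2=1/g$ and
$$EG(u)^2=1-g/6,\qquad EG(u)G(u')=1-|u-u'|/2\quad\text{if } g\le|u-u'|\le1. \tag{3.8}$$
Let $\varphi$ be the 2-periodic function equal to $1-2|x|$ on $[-1,1]$, and put
$$K(u)=aA\varphi(Mu+\Theta).$$
Here $A$ is as above, $\Theta$ is uniform on $[0,2]$, and $W,A,\Theta$ are independent. Then $K(u)$ is $N(0,a^2)$, the corners of $K$ are $1/M$ apart, and $E|K'(u)|\le cg^{-1/2}$.

We round $G+K$ with the layered multishift coupler of Wilson [15]. Let $A_l$ be copies of $A$ and let $\Theta_l$ be uniform on $[0,1]$, all independent of each other and of $(G,K)$. For $\tau>0$ define
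$$Q_l(x)=2\tau A_l\Big(\Big\lfloor\frac{x}{2\tau A_l}+\Theta_l\Big\rfloor-\Theta_l+\frac12\Big)$$
and
$$F^0(u)=Q_l(G(u)+K(u)),\qquad lg\le u<(l+1)g.$$
Given $A_l$, the error $Q_l(x)-x$ is uniform on $[-\tau A_l,\tau A_l]$ for every $x$. So at points which are at least $g$ apart, the rounding errors are independent $N(0,\tau^2)$ variables, independent of $(G,K)$. In particular $F^0(u)$ is $N(0,v)$, where $v=a^2+1-g/6+\tau^2$.

We choose $\tau$ so that
$$\tau^2+\gamma v=g/6,\qquad\text{where}\quad\gamma=\sum_{i=1}^{n^2}(\Lambda+1)^{-2Hi}. \tag{3.9}$$
This equation is linear in $\tau^2$. By (3.7) it has a solution with $\tau^2\sim g/6$. Finally, let
$$F(u)=\psi_\kappa(u)\,\kappa^{-1}\int_u^{u+\kappa}F^0(x)\,dx.$$
Then $\|F(u)\|_2\le v^{1/2}$, and (3.3) holds with $b_p=3\|F^0(0)\|_p/\kappa$. Let $Y$ and $\{\epsilon_k\}$ be given by Lemma 3.1.

Suppose that $[u,u+r]\subset[lg,(l+1)g)$. Then $F^0$ is constant on $[u,u+r]$ unless the range of $G+K$ on this interval contains a jump point of $Q_l$. The probability of this is at most
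$$r\,(E|G'(u)|+E|K'(u)|)\,E(2\tau A_l)^{-1}\le cnr.$$
The set of $u\in[0,1)$ for which $[u,u+r]$ is not contained in one grid interval has measure at most $r/g$. We conclude that
$$\int_0^1P\{F\not\equiv F^0(u)\text{ on }[u,u+r]\}\,du\le cn(r+\kappa),\qquad r\ge0. \tag{3.10}$$

*Step 2. The sample under $P_s$.* Assume that $w=n/s\in[M^{-2},2/M]$. All estimates in this step are uniform in $w$ and in the test. Let $U$ be the relative position of the origin in the distinguished cell $I$. The point $k$ has relative position $u_k=U+kw/n$, and these positions are at least $g$ apart.

From now on $G,K,A,\Theta$ refer to the copy attached to $I$. Let $B$ be the event that $U+w<1$, that $1/M\le A\le M$, and that $K$ has exactly one corner in $[U,U+w]$, located at $U+\theta w$ with
$$n\delta\le k^*:=\lfloor n\theta\rfloor\le n-n\delta. \tag{3.11}$$
On $B$ only $I$, its ancestors and its descendants contribute to $Y(0),\dots,Y(n)$. We call an ancestor or descendant *near* if it is at most $n^2$ generations from $I$, and *remote* otherwise.

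In the $i$th ancestor the origin is uniformly placed, and $[0,n]$ has relative length at most $\Lambda^{-i}$. By (3.10), the functions attached to all near ancestors are constant on $[0,n]$, except with probability $c(n/\Lambda+n^3\kappa)=o(1)$.

Next we apply (3.10) with $r=0$. On $\{U+w<1\}$, the relative position of the point $k$ in its cell of any given generation has density at most one. So at the points $0,\dots,n$ we may replace $F$ by $F^0$ in $I$ and in all its near descendants, except with probability $cn^4\kappa=o(1)$. For the rest of this step we delete the near ancestors and make this replacement.

By (3.5) and $\|F(u)\|_2\le v^{1/2}$, the contribution $\rho_k$ of the remote cells to $s^{-H}Y(k)$ satisfies
$$\|\rho_kI\{B\}\|_2\le cv^{1/2}\big(\Lambda^{-Hn^2}+\kappa^{-1}\Lambda^{-(1-H)n^2}\big)=o(n^{-2}). \tag{3.12}$$

Now condition on $U,A,\Theta$, on all the cells and on the processes attached to the remote cells, and assume that $B$ occurs. Since $1/\Lambda\le g$, the points $0,\dots,n$ lie in different children of $I$. After division by $s^H$, the near descendants therefore contribute at these points independent centered normal variables with variances $\gamma_kv$, where
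$$\gamma\le\gamma_k\le\sum_{i=1}^{n^2}\Lambda^{-2Hi}\le\gamma(1+c/\Lambda).$$
By (3.9), the rounding errors and the common part $\gamma v$ of these variances supply exactly the variance $g/6$ that is missing in (3.8). Hence $s^{-H}(\epsilon_1,\dots,\epsilon_n)$ is conditionally distributed as the vector of successive differences of
$$K(u_k)+\Gamma_k+\xi_k+\rho_k,\qquad0\le k\le n.$$
Here $\Gamma$ is centered normal with $E\Gamma_k\Gamma_l=1-|u_k-u_l|/2$ for all $k,l$. The $\xi_k$ are centered normal, independent of $\Gamma$, with variances at most $cg/\Lambda$.

The differences of $\Gamma$ are independent $N(0,\sigma^2)$ variables with $\sigma^2=w/n\ge g$. The differences $K(u_k)-K(u_{k-1})$ take one value for $k\le k^*$, the opposite value for $k>k^*+1$, and an intermediate value for $k=k^*+1$. The two values differ by $|\Delta|=4aAMw/n$, so
$$4d_n\le|\Delta|/\sigma=4AM^2w^{1/2}d_n\le4M^3d_n.$$
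Thus we obtain a member of $\mathcal A_n$ if we delete $\xi$ and $\rho$ and correct the mean at $k^*+1$. Multiplication by $s^H$ preserves $\mathcal A_n$.

Shifting a vector of independent $N(0,\sigma^2)$ variables by $x$ changes its law by at most $\|x\|/\sigma$ in total variation. By (3.12), the expected total variation cost of these modifications is at most
$$4M^3d_n+c(n/\Lambda)^{1/2}+o(1)=o(1).$$
We have proved that
$$E_s[\phi_n(\epsilon_1,\dots,\epsilon_n)I\{B\}]\ge\beta(\phi_n)P_s(B)-o(1). \tag{3.13}$$

*Step 3. Integration over the scale.* Put $y=Mw$ and $\pi_M=P\{1/M\le A\le M\}$. In the variable $\theta$ the corners of $K$ form a uniformly shifted lattice with spacing $1/y$, independent of $U$ and $A$. A corner at $\theta\in[0,1]$ is the only one in $[0,1]$ if and only if $y\max(\theta,1-\theta)<1$. With $D_n$ denoting the set of $\theta$ satisfying (3.11), we get
$$P_s(B)=(1-w)\,\pi_M\,y\int_{D_n}I\{y\max(\theta,1-\theta)<1\}\,d\theta.$$
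Consequently,
$$\int_{M^{-2}}^{2/M}P_{n/w}(B)\frac{dw}{w}\ge\Big(1-\frac2M\Big)\pi_M\int_{D_n}\Big(\frac1{\max(\theta,1-\theta)}-\frac1M\Big)d\theta.$$
The last integral is at least $c_\delta-1/M-o(1)$.

Since $\Lambda>2M$, at most one $j$ satisfies $n/s_j\in[M^{-2},2/M]$. So (3.2) and (3.13) give
$$\lambda E\phi_n(\epsilon_1,\dots,\epsilon_n)\ge\beta(\phi_n)(1-2/M)\,\pi_M\,(c_\delta-1/M)-o(1). \tag{3.14}$$
Applied to the indicator of $\mathbb R^n\setminus\{0\}$, this shows that the errors are not identically zero. By Lemma 3.1 they belong to $\mathcal S_H^*$. Hence the expectation in (3.14) is at most $\alpha(\phi_n,\mathcal S_H^*)$. We multiply (3.14) by $L_n/\lambda\to1$, let $n\to\infty$, and then let $M\to\infty$. $\square$

*Proof of Theorem 1.4.* The test rejects if a ratio statistic is large at the scale of the sample and at none of many smaller scales. Under $H_0$ suitable dilations of this event are disjoint and equally likely, as in the usual recurrence argument for stationary sequences.

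Let $m=\lceil\log n\rceil$. We say that a function $f$ with $f(0)=0$ *signals at* $t>0$ if
$$|f(t)-2f(t/2)|>4(\log\log n)^{1/2}\Big(\sum_{i=1}^m(y_i-\bar y)^2\Big)^{1/2},$$
where $y_i=f(it/(2m))-f((i-1)t/(2m))$ and $\bar y$ is their average. This is unaffected by adding a linear function to $f$ or by multiplying $f$ by a nonzero constant.

Fix an integer $q\ge2$ such that $r=1+1/q\le1/(1-\delta)$. Put
$$r'=1+q^{-2},\qquad p=\lfloor\log2/\log r\rfloor,\qquad j_n=\lfloor\log_2(n/\log^2n)\rfloor,$$
$$\mathcal G=\{2^jr^l:0\le j<j_n,\ 0\le l<p\},\qquad\mathcal R=\{x/x':x,x'\in\mathcal G,\ x<x'\}.$$
Then $|\mathcal G|=pj_n$, $|\mathcal R|\le2pj_n$ and $\mathcal R\subset(0,1/r]$.

Let $E(t)$ be the event that $f$ signals at $t$ but at no point of $t\mathcal R$. The events $E(xt)$, $x\in\mathcal G$, are disjoint. If $f$ is a self-similar process, they have the same probability, and therefore
$$P(E(t))\le1/(pj_n). \tag{3.15}$$

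If $k$ is a multiple of $D=2m\,2^{j_n}(q(q+1))^p$, then $E(k)$ depends only on the values of $f$ at the integers in $[0,k]$. We have $D=o(n)$. So for large $n$ there is a set $\mathcal K$ of multiples of $D$, none larger than $n$, such that the intervals $[k/r,k/r']$, $k\in\mathcal K$, cover $[n/2,n-n\delta]$ and
$$|\mathcal K|\le2+\log(2-2\delta)/\log(r/r').$$

We reject $H_0$ if $E(k)$ occurs for some $k\in\mathcal K$, either for $S$ or for the partial sums of the reversed sample. Under $H_0$ these are, up to linear terms, the values of $Y(t)$ and of $Y(n)-Y(n-t)$. The second process has the law of $-Y(-t)$, so both are self-similar. By (3.15) the size is at most $2|\mathcal K|/(pj_n)$. Also,
$$\limsup_{n\to\infty}\frac{2|\mathcal K|\log n}{pj_n}\le\frac{2\log2}{p}\Big(2+\frac{\log(2-2\delta)}{\log(r/r')}\Big), \tag{3.16}$$
and the right side tends to $c_\delta$ as $q\to\infty$.

Now take a distribution in $\mathcal A_n$. By reversal we may assume that $k^*\ge n/2$. Choose $k\in\mathcal K$ with $k/r\le k^*\le k/r'$. Then $k/2$ and all points of $k\mathcal R$ are at most $k^*$. For $t\in k\mathcal R\cup\{k\}$, the sum $\sum(y_i-\bar y)^2$ is distributed as $\sigma^2t\chi^2_{m-1}/(2m)$. It lies in $[\sigma^2t/4,\sigma^2t]$ except with probability $O(n^{-\eta})$, for some $\eta>0$.

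For $t\in k\mathcal R$ the variable $S(t)-2S(t/2)$ is $N(0,\sigma^2t)$. A signal at $t$ thus has probability at most $(\log n)^{-2}+O(n^{-\eta})$, and there are $O(\log n)$ such points.

The variable $S(k)-2S(k/2)$ has variance $\sigma^2k$, and the absolute value of its mean is
$$|\Delta|(k-k^*)\ge\sigma d_nk(1-1/r').$$
By (1.6) there is a signal at $k$ with probability tending to one. These bounds are uniform on $\mathcal A_n$, so $\beta(\phi_n)\to1$ for every fixed $q$. In view of (3.16), it remains to let $q=q_n\to\infty$ sufficiently slowly. $\square$

*Proof of Theorem 1.5.* Let $\alpha_n'=(c_\delta+o(1))/\log n$ be the size bound in Theorem 1.4. Multiplying that test by $\min(1,\alpha_n/\alpha_n')$, we see that the left side of (1.7) is at least the right side.

For large $n$ we have $L_n\le H^{-1}\log n$. Theorem 1.3 therefore gives
$$H\beta(\phi_n)\le\alpha_n\log n/c_\delta+o(1)$$
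for all tests of size at most $\alpha_n$ and every $H<1$. Letting $H\uparrow1$ proves the opposite inequality. If $H$ is fixed and $nd_n\le n^{H+o(1)}$, then $L_n\sim\log n$ and Theorem 1.3 applies directly. $\square$
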